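# The Computational Cost of Label Noise in Maximum Margin Similarity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin similarity labels a data set so that each datum is more similar to its own class than to the other. We ask how many labels this principle needs, and whether a tractable algorithm can do equally well. We assume that the similarity is a kernel bounded by 1, that all true similarity margins are at least $\gamma$, and that each label is flipped independently with probability $\eta\le1/3$. Given enough data, the discrete maximum margin problem recovers every label from $O(\gamma^{-1}\log(1/\gamma))$ noisy ones. A polynomial-time algorithm reaches error $\varepsilon\in[\gamma,1/2]$ from $O(\gamma^{-1}(\log(1/\varepsilon)+\eta/\varepsilon))$ labels.

Our main result assumes that Learning With Errors (LWE) is hard and takes $\varepsilon$ to be a fixed power of $\gamma$. It shows that the second bound is optimal for polynomial-time learners up to a factor $\varepsilon^{\delta}$, for every $\delta>0$, even if they choose their labels adaptively. Constant noise therefore nearly squares the number of labels needed for efficient exact recovery. Under the same assumption, and for polynomially related $\rho$ and $\varepsilon$, efficiently learning halfspaces with margin $\rho$ under constant random noise requires $\rho^{-2}\varepsilon^{-2+\delta}$ examples, which nearly matches the known algorithms.

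## 1 Introduction

Label Propagation (LP) [2] extends a few labels to a whole data set by making them smooth over a similarity graph. Yang, Chu, Wang and Huang [1] generalized LP through the *similarity margin* of a datum, an empirical form of the notion of Balcan and Blum [3]. They related the hinge loss of these margins to that of a linear classifier. They also proposed Maximum Margin Similarity Graph (MMSG), which minimizes this loss after relaxing the labels to real values.

Their analysis does not say how many labels make a large margin labeling correct, or what is lost by replacing the discrete problem with a tractable one. We answer both questions for bounded kernels, when the true labeling has zero hinge loss at margin $\gamma$ and the observed labels carry random classification noise [4]. At a constant noise rate, the discrete problem recovers the labeling from about $1/\gamma$ labels. If LWE is hard, every polynomial-time method needs nearly $1/\gamma^2$ labels in the worst case, and a plain similarity vote already succeeds with $O(1/\gamma^2)$. More generally, we determine the exponent of the polynomial-time label complexity as a function of the margin, the error and the noise rate. The gap opens when the target error falls polynomially below the noise rate.

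The closest earlier work is that of Diakonikolas, Diakonikolas, Kane, Wang and Zarifis [5, 6], who used strongly biased halfspaces to show that random noise creates a gap of this kind. For margin $\rho$ they give an efficient learner with $\tilde O(\rho^{-2}\varepsilon^{-2})$ examples, and a lower bound of $\tilde\Omega(\rho^{-1/2}\varepsilon^{-2})$ for statistical query algorithms and low-degree tests [5]. Our conditional bound covers all polynomial-time algorithms and has the optimal power of $\rho$. To our knowledge, no reduction from a standard assumption was known for this gap. Reductions have given sample-size gaps for specially constructed classes [7] and for agnostic learning [8]. Lattice hardness is known for halfspaces under Massart or adversarial noise [9, 10], where the reduction may vary the noise from point to point. Here the noise rate must be the same everywhere, and the problem becomes easy with polynomially many more labels.

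Several of our ingredients are borrowed. Testing whether a noisy inner product is small is the decryption step of Regev [11]. Klivans and Sherstov [12] expressed such tests by quadratic thresholds, and Bangachev et al. [13] sample structured preimages of LWE vectors. The new step is a simulator that reproduces the label noise at every point with a small error that cannot be removed. Detecting that error takes inverse-quadratically many labels, and this gives the lower bound. The upper bounds, included to show tightness, use Maurey-type sampling (compare [14]) and variance reduction as in [15].

## 2 Maximum Margin Similarity with Noisy Labels

We describe the model, state the bounds, and give the algorithm that attains the polynomial-time one.

### 2.1 Notations

There are $n$ data. A *kernel* is a positive semi-definite matrix $S\in[-1,1]^{n\times n}$. The similarity margin of datum $i$ under a labeling $y\in\{\pm1\}^n$ is

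$$\gamma_i(y)=\frac{y_i}{n}\sum_{j=1}^nS_{ij}y_j. \tag{1}$$

For $0<\gamma\le1/2$, we call $y$ *$\gamma$-stable* if $\gamma_i(y)\ge\gamma$ for all $i$. Equivalently, the hinge loss $\frac1n\sum_i\max\{0,1-\gamma_i(y)/\gamma\}$ of [1] vanishes.

Each datum has one noisy label $\tilde y_i$, obtained by flipping $y_i$ independently with probability $\eta\le1/3$. Reading a label twice gives the same value. A learner knows $S$, $\gamma$ and $\eta$. A *passive* learner sees $\tilde y$ on a uniformly random set of $l\le n$ data. An *active* learner chooses adaptively which $l$ labels to read. We write $\operatorname{dist}(y,y')$ for the fraction of data on which two labelings differ. The *error* of an output $\hat y$ is $\operatorname{dist}(\hat y,y)$.

**Assumption (LWE).** *For every integer $C\ge9$ there are distributions $\chi_k$ on the integers in $[-k^2,k^2]$ with the following property. Let $q$ be the least prime above $k^{C+1}$, and let $w$ be uniform in $\{\pm1\}^k$. Consider independent samples $(a,\langle a,w\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^k$ and $e\sim\chi_k$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing them from uniform samples.*

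This is LWE with a binary secret and polynomial modulus. It follows from ordinary LWE [16, 17], and hence from the worst-case quantum hardness of approximating the shortest vector problem (GapSVP) within polynomial factors [11].

### 2.2 Theoretical Guarantee

The first two theorems are unconditional.

**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $S$ be a kernel, let $y$ be $\gamma$-stable, let $0<\delta<1$, and suppose $c_1\gamma^{-1}\log\frac1{\gamma\delta}\le l\le n$. With probability at least $1-\delta$, $y$ is the unique $\gamma$-stable labeling with the fewest disagreements with $l$ passively observed noisy labels.*

**Theorem 2.** *Let $S$ be a kernel, let $y$ be $\gamma$-stable, and let $\gamma\le\varepsilon\le1/2$. A polynomial-time passive learner has error at most $\varepsilon$ with probability at least $2/3$, using*

$$l=O\Big(\frac1\gamma\Big(\log\frac1\varepsilon+\frac\eta\varepsilon\Big)\Big)$$

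*labels, provided $n\ge l$. For $\varepsilon=\gamma$ it recovers $y$ exactly with this probability.*

Our main theorem shows that efficient learners cannot avoid the term $\eta/(\gamma\varepsilon)$.

**Theorem 3.** *Assume LWE. Fix a rational $\nu\in(0,1)$, a real $\delta>0$ and an integer $p\ge3$. For an integer $t$, put $\gamma=1/t$, $\varepsilon=\gamma^\nu$ and $n=t^p$. Let $\eta=\eta(t)\in[0,1/3]$ be rational and computable in time polynomial in $t$. No polynomial-time active learner that reads at most*

$$\varepsilon^{\delta}\cdot\frac1\gamma\Big(1+\frac\eta\varepsilon\Big)$$

*labels achieves, for all large $t$, error at most $\varepsilon$ with probability at least $2/3$ on every kernel $S\in[0,1]^{n\times n}$ and every $\gamma$-stable $y$.*

The proofs are in the Appendix. Taking $\nu$ close to 1 covers exact recovery. Up to factors $\gamma^{o(1)}$, and assuming LWE for the last column, the worst-case label counts are as follows.

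| Goal | Unlimited time | Polynomial time |
|---|---|---|
| Error $\varepsilon=\gamma^\nu$ | $1/\gamma$ | $1/\gamma+\eta/(\gamma\varepsilon)$ |
| Exact recovery | $1/\gamma$ | $1/\gamma+\eta/\gamma^2$ |

The hard kernels are nonnegative, so they are similarity graphs of the kind used by LP and MMSG. Since $p$ is arbitrary, no polynomial amount of unlabeled data closes the gap.

### 2.3 A Projection Algorithm for Semi-Supervised Learning

Write $S_{ij}=\langle\phi_i,\phi_j\rangle$ with $\|\phi_i\|\le1$. Put $\Phi f=\frac1n\sum_if_i\phi_i$ and $\mu=\Phi y$, so that $\gamma_i(y)=y_i\langle\phi_i,\mu\rangle$.

The algorithm starts from any labeling $\hat y$. One step draws independent uniform indices $i_1,\dots,i_m$ and computes

$$\hat\mu=\frac1{1-2\eta}\Big(\Phi\hat y+\frac1m\sum_{j=1}^m(\tilde y_{i_j}-\hat y_{i_j})\phi_{i_j}\Big), \tag{2}$$

$$f\in\arg\min_{f\in[-1,1]^n}\|\Phi f-2\hat\mu\|^2,\qquad \hat y\leftarrow\operatorname{sign}(f). \tag{3}$$

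Problem (3) is a convex quadratic program whose coefficients can be computed from $S$.

We run $\lceil\log_2(1/\varepsilon)\rceil$ steps with $m=\lceil72/\gamma\rceil$, then one step with $m=\lceil108(\varepsilon+4\eta)/(\gamma\varepsilon)\rceil$, and output $\hat y$. When $\varepsilon=\gamma$, we output the signs of $\langle\phi_i,\hat\mu\rangle$ from the last step instead. A passive learner can simulate $l$ independent indices by drawing their pattern of repetitions and filling it with its labeled data in random order.

## 3 Results for Large Margin Halfspaces

The same construction applies to a classical supervised problem. A distribution on the unit ball of $\mathbb R^d$ has margin $\rho$ with respect to a unit vector $\theta$ if $|\langle\theta,x\rangle|\ge\rho$ on its support. The learner receives independent examples whose labels $\operatorname{sign}\langle\theta,x\rangle$ are flipped independently with probability $\eta$. It may output any hypothesis that can be evaluated in polynomial time. Its error is the probability of disagreeing with $\operatorname{sign}\langle\theta,x\rangle$.

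**Theorem 4.** *Assume LWE. Fix rationals $\eta\in(0,1/2)$ and $\nu>0$, and a real $\delta>0$. Put $\rho=1/t$, $\varepsilon=\rho^\nu$ and $d=t^2$. No polynomial-time learner that uses at most $\rho^{-2}\varepsilon^{-2+\delta}$ examples achieves, for all large integers $t$, error at most $\varepsilon$ with probability at least $2/3$ on every instance with margin $\rho$ in $\mathbb R^d$.*

With unlimited time, $\tilde O(\rho^{-2}\varepsilon^{-1})$ examples suffice, and in polynomial time $\tilde O(\rho^{-2}\varepsilon^{-2})$ suffice [5]. Under LWE, both exponents of the efficient bound are therefore optimal.

## 4 Appendix

### 4.1 Upper Bounds

**Proof of Theorem 1.** Let $y',y''$ be $\gamma$-stable and at distance $u>0$. Wherever they differ,

$$(y'_i-y''_i)\langle\phi_i,\Phi(y'-y'')\rangle=2\gamma_i(y')+2\gamma_i(y'')\ge4\gamma.$$

Averaging over all $i$ gives

$$4\gamma u\le\|\Phi(y'-y'')\|^2\le4u^2. \tag{4}$$

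In particular $u\ge\gamma$.

Let $N(u)$ be the largest number of $\gamma$-stable labelings within distance $u$ of a $\gamma$-stable labeling $y^0$. Then $N(u)=1$ for $u<\gamma$. For $u\ge\gamma$, let $\mathcal P$ be a maximal subset of such a ball with pairwise distances above $u/2$.

Draw $M=\lceil32/\gamma\rceil$ independent uniform indices. For $y'\in\mathcal P$, the sample average of $(y'_i-y^0_i)\phi_i$ estimates $\Phi(y'-y^0)$ with mean squared error at most $4u/M$. By Markov's inequality, with probability at least $1/2$ both of the following hold:

- the squared error is at most $\gamma u/2$;
- $y'$ differs from $y^0$ in at most $4uM$ sample positions.

Hence some sample has both properties for at least half of $\mathcal P$. By (4), the labelings in this half are distinct on the sample. Therefore $|\mathcal P|\le2(M+1)^{4uM}\le(M+1)^{5uM}$. Maximality gives $N(u)\le(M+1)^{5uM}N(u/2)$, and so

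$$N(u)\le(M+1)^{10uM}.$$

Now fix a stable $y'$ at distance $u$ from $y$, and let $h$ be the number of labeled data on which they differ. The labeling $y'$ fits at least as well as $y$ only if at least half of these $h$ labels are flipped. Given $h$, this has probability at most $(2\sqrt{\eta(1-\eta)})^h\le0.95^h$. Sampling without replacement does not increase the expectation of a convex function of the sum [18], so

$$\mathbb E\,0.95^h\le(1-u/20)^l\le e^{-ul/20}.$$

Group the competitors by $u\in[j\gamma,(j+1)\gamma)$ for $j\ge1$. Since $\gamma M\le33$, the failure probability is at most

$$\sum_{j\ge1}\big((M+1)^{660}e^{-\gamma l/20}\big)^j.$$

This is at most $\delta$ when $c_1$ is large enough. □

**Proof of Theorem 2.** Consider one step, and put $\xi=\hat\mu-\mu$ and $\Delta=\mu-\Phi f$. Since $y$ is feasible in (3), optimality gives $\langle2\hat\mu-\Phi f,\Delta\rangle\le0$, that is, $\langle\mu+\Delta+2\xi,\Delta\rangle\le0$. Hence

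$$\gamma\operatorname{dist}(\operatorname{sign}f,y)\le\frac1n\sum_i(1-y_if_i)\gamma_i(y)=\langle\mu,\Delta\rangle\le-\|\Delta\|^2-2\langle\xi,\Delta\rangle\le\|\xi\|^2. \tag{5}$$

Let $\bar e$ be the expected error before the step. Given $\tilde y$ and the earlier steps, $\hat\mu$ has mean $\Phi\tilde y/(1-2\eta)$ and total variance at most $36\operatorname{dist}(\tilde y,\hat y)/m$. Independence of the flips gives $\mathbb E\|\Phi\tilde y/(1-2\eta)-\mu\|^2\le36\eta/n$. Since $m\le n$,

$$\mathbb E\|\xi\|^2\le36(\bar e+2\eta)/m. \tag{6}$$

By (5) and (6), each initial step replaces $\bar e$ by at most $\bar e/2+\eta$. So $\bar e\le\varepsilon+2\eta$ before the last step, and that step has $\mathbb E\|\xi\|^2\le\gamma\varepsilon/3$.

With probability at least $2/3$ we thus have $\|\xi\|^2<\gamma\varepsilon$, and (5) bounds the error by $\varepsilon$. If $\varepsilon=\gamma$, then $y_i\langle\phi_i,\hat\mu\rangle\ge\gamma-\|\xi\|>0$ for all $i$. □

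Setting $\hat y=0$ in (2) gives the plain similarity vote of [3], with $\mathbb E\|\xi\|^2\le21/m$. So $O(\gamma^{-2})$ labels make that vote exact with probability at least $2/3$.

### 4.2 The Hard Kernel

Fix $C\ge9$. From now on $k$ is even and sufficiently large, and asymptotics refer to $k\to\infty$. Put

$$B=k^C,\qquad R=2C+3,\qquad Z=k^{8R},\qquad\Lambda=RkB^2.$$

The LWE modulus satisfies $kB<q\le2kB$.

Let $x$ be uniform in the set of integer matrices $\Omega=\{-B,\dots,B\}^{R\times k}$. Matrix norms are Frobenius norms, so $\|x\|^2\le\Lambda$. For $w\in\{\pm1\}^k$, define

$$T_w=\{x\in\Omega:xw=0\},\qquad f_w(x)=\operatorname{sign}\big(\tfrac12-\|xw\|^2\big).$$

Thus $f_w=1$ exactly on $T_w$. By sign symmetry, $r=\Pr[x\in T_w]$ does not depend on $w$.

Each entry of $xw$ is a difference of two independent, identically distributed variables that take at most $kB+1\le q$ values. It therefore vanishes with probability at least $1/q$. Conditioning on all but one summand shows that this probability is at most $1/B$. The rows are independent, so

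$$q^{-R}\le r\le B^{-R},\qquad Z\le r^{-8/C}. \tag{7}$$

In particular, $1/r$ is polynomial in $k$ and $Zr\to0$.

**Lemma 1.** *There is a positive semi-definite function $K:\Omega^2\to[-1,1]$, rational and computable in polynomial time, such that for all $w$ and $x$,*

$$f_w(x)\,\mathbb E_{x'}\big[K(x,x')f_w(x')\big]\ge r/Z.$$

*Proof.* Let $\Psi(x)$ be $x^\top x$ with its diagonal set to zero, so that $\mathbb E\Psi=0$. Conditioned on $T_w$, the columns of $x$ multiplied by the signs $w_i$ are exchangeable, and their law does not depend on $w$. Hence

$$\mathbb E[\Psi\mid T_w]=-c(ww^\top-I)$$

for a number $c$ independent of $w$.

We have $w^\top\Psi(x)w=\|xw\|^2-\|x\|^2$. Averaging over $T_w$ gives $ck(k-1)=\mathbb E[\|x\|^2\mid T_w]$. At least half the elements of $T_w$ are nonzero, so $1/(2k^2)\le c\le\Lambda$.

Put $g(x)=\|x\|^2-\frac12$ and $D=-\mathbb E[gf_w]$. The number $D$ does not depend on $w$, and $D\ge\Lambda/3-\frac12-2r\Lambda\ge1$. By (7), $\lambda=2rc/D$ lies in $(0,1]$. Define

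$$K(x,x')=\frac{\langle\Psi(x),\Psi(x')\rangle+\lambda g(x)g(x')}{2\Lambda^2}.$$

This function is positive semi-definite with $K(x,x)\le1$, so $|K|\le1$.

Since $\mathbb E[\Psi f_w]=-2rc(ww^\top-I)$, we get

$$2\Lambda^2\,\mathbb E_{x'}[K(x,x')f_w(x')]=-2rc\big(\|xw\|^2-\|x\|^2\big)-2rc\,g(x)=2rc\big(\tfrac12-\|xw\|^2\big).$$

Because $\|xw\|^2$ is an integer, the margin is at least $rc/(2\Lambda^2)\ge r/(4R^2k^{4C+4})\ge r/Z$.

Finally, $r$, $c$ and $D$ can be computed exactly by dynamic programming over the partial sums of one row. □

### 4.3 Simulating Label Noise

**Lemma 2.** *Suppose $4Zr\le\eta\le1/3$. There is an expected polynomial-time procedure that reads samples $(a,b)$ and outputs a pair $(x,\zeta)\in\Omega\times\{\pm1\}$ with the following properties.*

*(i) On uniform samples, $x$ is uniform, and $\zeta$ is independent of $x$ with $\Pr[\zeta=1]=\eta$.*

*(ii) On LWE samples with any fixed secret $w$, $x$ is uniform, and*

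$$\Pr[\zeta=1\mid x]=1-\eta\quad\text{for }x\in T_w,\qquad\big|\Pr[\zeta=1\mid x]-\eta\big|\le2Zr\quad\text{for }x\notin T_w.$$

*Proof.* For $h\in\mathbb Z_q$, let $|h|$ be its distance to $0$ modulo $q$. Put $\alpha=(2k^2+1)/q$, and let $s\ge1$ be the least integer with $\alpha^s\le\eta$. Since $\alpha^{2R}\le q^{-R}\le\eta$, we have $s\le2R$. Minimality gives $\alpha^{-s}\le q/\eta$, and so

$$q^s\le(3k^2)^{2R}q/\eta. \tag{8}$$

Let $u$ be uniform in $\{-B,\dots,B\}^R$. Call a matrix $W\in\mathbb Z_q^{R\times s}$ *flat* if every value of $W^\top u\bmod q$ has probability at most $(1+1/k)q^{-s}$. Flatness can be tested in polynomial time by enumerating $u$.

*Most matrices are flat.* Let $W$ be uniform. We claim that for every nonzero $v\in\mathbb Z_q^R$ and every $z\in\mathbb Z_q^s$,

$$\Pr[W\text{ is not flat}\mid W^\top v=z]\le\beta,\qquad\text{where }\beta=Zr/\eta\le1/4. \tag{9}$$

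Put $F(h)=|\mathbb Ee^{2\pi ihu_1/q}|$. For $h\ne0$, summing the geometric series gives

$$F(h)\le\frac q{2(2B+1)|h|}\le\frac k{2|h|}.$$

Thus $\sum_hF(h)\le k^2$. For $\omega\in\mathbb Z_q^R$ put $F(\omega)=\prod_jF(\omega_j)$, so that $\sum_\omega F(\omega)\le k^{2R}$. By Fourier inversion, $W$ is flat whenever

$$\sum_{h\in\mathbb Z_q^s\setminus\{0\}}F(Wh)\le1/k.$$

Given $W^\top v=z$, the columns of $W$ are independent and uniform on translates of $v^\perp$. Each $Wh$ with $h\ne0$ is then uniform on such a translate, which has $q^{R-1}$ elements. So the conditional mean of $F(Wh)$ is at most $k^{2R}q^{1-R}\le k^{2R}qr$.

By Markov's inequality, (8), and $kq^2\le4k^R$, the probability in (9) is at most

$$k^{2R+1}q^{s+1}r\le4\cdot9^Rk^{7R}r/\eta\le\beta.$$

This proves (9). Averaging over $z$ gives the same bound without conditioning.

*The procedure.*

1. Draw a uniform flat $W$ by rejection. Let $P_W$ be the law of $W^\top x\bmod q$ for uniform $x\in\Omega$. The $k$ columns are independent, so $P_W$ is efficiently computable and $q^{sk}P_W(A)\le(1+1/k)^k<3$ for all $A$.
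2. Stack $s$ input samples into $(A,b)\in\mathbb Z_q^{s\times k}\times\mathbb Z_q^s$. Accept with probability $q^{sk}P_W(A)/3$, and otherwise repeat this step with new samples. Each trial succeeds with probability $1/3$.
3. Draw $x\in\Omega$ uniformly subject to $W^\top x=A\bmod q$. This is done column by column, by enumeration.
4. Let $H$ be the event that $|b_j|\le k^2$ for all $j$. Set $\zeta=1$ with probability $1-\eta$ if $H$ holds, and with probability $\eta'$ otherwise. Here $\eta'\in[0,\eta]$ solves $\alpha^s(1-\eta)+(1-\alpha^s)\eta'=\eta$.

*Analysis.* The accepted matrix $A$ has law $P_W$. Therefore $x$ is uniform and independent of $W$.

On uniform samples, $b$ is uniform and independent of $x$. So $\Pr[H\mid x]=\alpha^s$, which proves (i).

On LWE samples, $b=W^\top(xw)+e$. The noise vector $e$ is independent of $(W,x)$, because acceptance depends only on $W$ and $A$. If $x\in T_w$, then $b=e$ and $H$ always holds.

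If $x\notin T_w$, then $v=xw$ is nonzero modulo $q$, since its entries have magnitude at most $kB<q$. For an unconditioned uniform $W$, the vector $W^\top v$ is uniform, so $H$ has probability $\alpha^s$. The event $H$ depends only on $W^\top v$ and $e$. By (9),

$$\Pr[H\text{ and }W\text{ flat}]\in[(1-\beta)\alpha^s,\alpha^s],\qquad\Pr[W\text{ flat}]\in[1-\beta,1].$$

Hence $\Pr[H\mid W\text{ flat}]$ is within $2\beta\alpha^s\le2Zr$ of $\alpha^s$. This proves (ii). □

We will call this procedure polynomially many times. Stopping each rejection loop after $k$ trials, and implementing each random choice with exponentially small error, changes the joint distribution by $o(1)$. So we may treat the procedure as running in strict polynomial time.

### 4.4 The Reduction

For an integer $J\ge1$, define the following *random instance*. Draw independent uniform secrets $w_1,\dots,w_J\in\{\pm1\}^k$. Draw $n$ independent uniform data $(j_i,\sigma_i,x_i)\in[J]\times\{\pm1\}\times\Omega$, and set

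$$y_i=\sigma_if_{w_{j_i}}(x_i).$$

Flip each label independently with probability $\eta$. We call $j_i$ the *block* of datum $i$, and we call the datum *rare* if $x_i\in T_{w_{j_i}}$.

**Lemma 3.** *Assume LWE. Let $J$, $n$ and $\eta$ be computable in time polynomial in $k$, with $J/r^3\le n\le k^{O(1)}$ and $4Zr\le\eta\le1/3$. Suppose a polynomial-time active learner sees all the data of the random instance and reads at most*

$$l\le\frac{J\eta}{kZ^2r^2} \tag{10}$$

*noisy labels. Then the probability that its error is at most $r/k$ tends to zero.*

*Proof.* Let $\pi$ be this probability. We construct a distinguisher for LWE.

Choose a uniform block $j^*$, and draw all $j_i$ and $\sigma_i$. For each datum in block $j^*$, obtain $(x_i,\zeta_i)$ from Lemma 2 and set $\tilde y_i=\sigma_i\zeta_i$. Generate the other blocks as in the random instance, with secrets that we draw ourselves. Run the learner, enforcing its time and label bounds.

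Let $U$ be the set of data in block $j^*$ whose labels were not read and whose prediction is $\hat y_i=\sigma_i$. If $U$ is empty, accept with probability $\eta$. Otherwise choose a uniform $i\in U$ and accept if $\zeta_i=1$.

*Uniform samples.* The unread bits $\zeta_i$ are independent of the learner's view. So the acceptance probability is exactly $\eta$.

*LWE samples.* Regard the LWE secret as $w_{j^*}$. Define the *transcript* to consist of $j^*$, all secrets, all data, the learner's coins and the labels it reads. We compare the simulated transcript with the ideal one, in which the learner runs on the true random instance and $j^*$ is independent of that run.

Everything except the labels has the same law in the two experiments. Given these other variables, the labels are independent in both. Their laws differ only at the non-rare data of block $j^*$. There, $\sigma_i\tilde y_i=1$ has probability $\eta$ in the ideal experiment. In the simulation it has some probability $\eta_i$ with $|\eta_i-\eta|\le2Zr\le\eta/2$. Reading one such label contributes relative entropy at most

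$$\frac{(\eta-\eta_i)^2}{\eta_i(1-\eta_i)}\le\frac{16Z^2r^2}\eta.$$

In the ideal experiment, the expected number of labels read in block $j^*$ is at most $l/J$. The chain rule and (10) give

$$\operatorname{KL}(\text{ideal}\,\|\,\text{simulated})\le\frac lJ\cdot\frac{16Z^2r^2}\eta\le\frac{16}k.$$

By Pinsker's inequality, the two transcripts are at total variation distance $o(1)$.

Let $\mathcal E$ be the event that both of the following hold:

- block $j^*$ contains at least $nr/(2J)$ rare data;
- at most $nr/(J\sqrt k)$ data of block $j^*$ are read or misclassified.

In the ideal experiment, the first condition fails with probability at most $4J/(nr)=o(1)$, by Chebyshev's inequality. For the second, note that (10) and $n\ge J/r^3$ give $l\le nr/k$. When the error is at most $r/k$, at most $2nr/k$ data are therefore read or misclassified in total. In that case at most a $2/\sqrt k$ fraction of the blocks violate the second condition. So $\mathcal E$ has ideal probability at least $\pi-o(1)$. The transcript determines $\mathcal E$, so the same bound holds in the simulation.

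Let $Q$ be the fraction of $U$ that is rare, with $Q=0$ if $U$ is empty. Every unread, correctly classified rare datum of block $j^*$ lies in $U$. Every non-rare member of $U$ is misclassified. Hence $Q\ge1-O(k^{-1/2})$ on $\mathcal E$.

Given the transcript, the unread bits still have the laws in Lemma 2(ii). The acceptance probability is therefore at least

$$\eta-2Zr+(1-2\eta)\,\mathbb EQ\ge\eta+\pi/3-o(1).$$

The advantage is at least $\pi/3-o(1)$, so LWE forces $\pi\to0$. □

**Proof of Theorem 3.** Suppose such a learner exists, and let $l$ be its label bound. Choose $C\ge9$ with $C\ge40/\delta$ and $8/C<1/\nu-1$. By (7), $r^\delta\le Z^{-5}$.

For each large even $k$, let $t$ be the least integer with $t^{-\nu}\le r/k$. Then $t$ is polynomial in $k$, and $r/(2k)\le\varepsilon\le r/k$.

Suppose first that $\eta<4Zr$ for infinitely many such $k$. For these $k$,

$$l\le r^\delta t(1+8kZ)=o(t).$$

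Split the data into $t$ equal groups, with similarity 1 within groups and 0 across groups. Give each group an independent uniform label. The resulting labeling is $\gamma$-stable. The learner has no information about the $t-o(t)$ groups in which it reads nothing, so its error exceeds $1/4$ with probability $1-o(1)$. This is a contradiction. The argument does not use the time bound, so it also gives the lower bounds in the unlimited-time column of the table.

We may therefore assume $\eta\ge4Zr$ for all large even $k$. Put $J=\lfloor rt/(4Z)\rfloor$. Since $t\ge r^{-1/\nu}$, our choice of $C$ gives $rt/Z\to\infty$. Hence $J\ge rt/(8Z)\ge1$.

On the random instance, define

$$S_{ii'}=\tfrac12\Big(1+\mathbb 1[j_i=j_{i'}]\,\sigma_i\sigma_{i'}K(x_i,x_{i'})\Big).$$

This is a kernel with entries in $[0,1]$, and it can be computed without the secrets.

Condition on the secrets and on datum $i$. The $n-1$ terms $y_iS_{ii'}y_{i'}$ with $i'\ne i$ are independent and lie in $[-1,1]$. Since $\mathbb Ey_{i'}=0$, Lemma 1 shows that their mean is at least $r/(2JZ)\ge2\gamma$. The term with $i'=i$ is nonnegative. By Hoeffding's inequality and a union bound, $y$ is $\gamma$-stable with probability at least

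$$1-ne^{-\Omega(n\gamma^2)}=1-o(1),$$

where we used $n=t^p$ with $p\ge3$. The learner thus has error at most $r/k$ with probability at least $2/3-o(1)$.

It remains to check the hypotheses of Lemma 3. First, $J/r^3\le t/r^2\le t^3\le n$. Second, $\eta\ge\varepsilon$, so

$$l\le\frac{2r^\delta t\eta}\varepsilon\le\frac{4kt\eta}{Z^5r}\le\frac{t\eta}{8kZ^3r}\le\frac{J\eta}{kZ^2r^2}.$$

Lemma 3 gives a contradiction. □

**Proof of Theorem 4.** Adding independent flips to the examples raises the noise rate, so it suffices to treat $\eta\le1/3$. Suppose such a learner exists. Choose $C\ge\max\{9,40/\delta,8\nu\}$, so that $r^\delta\le Z^{-5}$.

Let $t$ be the least integer with $t^{-\nu}\le r/k^2$. Then $r/(2k^2)\le\varepsilon\le r/k^2$, and $t\ge Z$ by (7). Put

$$J=\lfloor t^2/Z^2\rfloor\ge\frac{t^2}{2Z^2},\qquad n=\lceil J/r^3\rceil.$$

Represent a datum $(j,\sigma,x)$ by a vector with $J$ blocks of length $k^2+1$. Its $j$th block is $\sigma\,(x^\top x,1)/(2\Lambda)$, and its other blocks are zero. This vector lies in the unit ball. Since $J(k^2+1)\le t^2$, we can pad it to dimension $d$.

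Let $\theta$ be the unit vector proportional to the vector whose $j$th block is $(-w_jw_j^\top,\frac12)$ for each $j$. Then $\operatorname{sign}\langle\theta,\cdot\rangle$ gives the true labels of the random instance, with margin at least

$$\frac1{8k\Lambda\sqrt J}\ge\frac1{Z\sqrt J}\ge\rho.$$

Train the learner on the first $l$ data, and apply its hypothesis to all $n$ data. Since $\eta$ is constant, we have $\eta\ge4Zr$ for large $k$, and

$$l\le t^2\varepsilon^{\delta-2}\le\frac{4k^4t^2}{Z^5r^2}\le\frac{J\eta}{kZ^2r^2}\le\frac{nr}{2k}.$$

Suppose the hypothesis has error at most $\varepsilon\le r/k^2$. By Markov's inequality, with probability at least $1-2/k$ it misclassifies at most $nr/(2k)$ of the remaining data. So the error on the whole instance is at most $r/k$ with probability at least $2/3-o(1)$. This contradicts Lemma 3. □
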